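\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\cnt}{\mathsf n}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{How many copies do Gaussian operations need\\ to learn a bosonic Gaussian state?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian unitaries, homodyne detection and feed-forward are the standard tools of quantum optics. We determine how many copies they need to learn an $n$-mode Gaussian state of energy at most $E$ to trace distance $\varepsilon$. Chen et al.\ proved a lower bound of $\Omega(n^3/\varepsilon^2)$, and the best known protocol spends about $n\log\log E$ further copies. A $\log\log E$ term is known to be necessary if each copy is consumed by one general-dyne measurement.

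We show that the answer is $\Theta(n^3/\varepsilon^2+\log^*E)$, where $\log^*$ is the iterated logarithm. For pure states, and for learning the Wigner distribution, it is $\Theta(n^2/\varepsilon^2+\log^*E)$. The protocol passes the $\log\log E$ barrier by measuring the same copies weakly many times. The lower bound allows arbitrary Gaussian ancillas, quantum memory and feed-forward. For the larger class of measurements with non-negative Wigner functions, we show that the energy dependence disappears and the sample complexity is $\Theta(n^3/\varepsilon^2)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Gaussian states describe laser light, squeezed light and thermal radiation, and they are the working states of most continuous-variable experiments~\cite{Weedbrook}. On $n$ modes such a state has $O(n^2)$ parameters. The number of copies needed to learn it to trace distance $\varepsilon$, its \emph{sample complexity}, depends on which measurements are available.

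With unrestricted measurements the sample complexity is $\Theta(n^2/\varepsilon^2)$ at any energy~\cite{CMF,CFG}. Chen, Mele, Fanizza, Li, Mann, Huang, Chen and Preskill~\cite{CMF} proved that $\Omega(n^3/\varepsilon^2)$ copies are needed by \emph{classical} measurements, meaning those with non-negative Wigner functions. This class contains everything that can be built from Gaussian operations. The best upper bound in the class is due to Bittel, Mele, Eisert and Mele~\cite{BMEM}:
\[
O\big(n^3/\varepsilon^2+\ell(n,E)\big),\qquad \ell(n,E):=(n+\log\log\log E)\log\log E ,
\]
where $E$ bounds the energy. Chen, Gong, Ye and Zhang~\cite{CGYZ} then showed that $\Omega(\log\log E)$ copies are necessary when each round applies an adaptively chosen, possibly entangled, general-dyne measurement to fresh copies.

Gaussian operations can do more than that. They can measure a copy weakly, keep it, and measure it again in a way that depends on the outcome. This leaves two questions.
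\begin{center}\em
(1) What is the sample complexity, in $n$, $\varepsilon$ and $E$, when all Gaussian operations are allowed?\\
(2) Is Wigner negativity needed to remove the dependence on $E$?
\end{center}
We answer both (see Table~\ref{tab}).
\begin{enumerate}
\item Every Gaussian protocol needs $(1-o(1))\log^*E$ copies, even for one pure mode (Theorem~\ref{th:lower}).
\item A Gaussian protocol removes the squeezing of any $n$-mode Gaussian state with $O(n^2+\log^*E)$ copies. The energy term thus drops from $\log\log E$ to $\log^*E$ and is no longer multiplied by $n$. This gives bounds that are tight up to absolute constants in all three parameters (Theorem~\ref{th:main}).
\item A classical measurement learns every Gaussian state from $O(n^3/\varepsilon^2)$ copies, with no energy promise (Theorem~\ref{th:classical}). So the lower bound of~\cite{CMF} is tight for the class in which it was stated, and this class is strictly stronger than Gaussian protocols.
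\end{enumerate}

\begin{table}[t]\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}\toprule
Task & Measurements & Previous upper bound & This work\\\midrule
All Gaussian states & Gaussian protocols & $O(n^3/\varepsilon^2+\ell(n,E))$~\cite{BMEM} & $\Theta(n^3/\varepsilon^2+\log^*E)$\\
 & Classical & $O(n^3/\varepsilon^2+\ell(n,E))$~\cite{BMEM} & $\Theta(n^3/\varepsilon^2)$\\
Pure Gaussian states & Gaussian protocols & $O(n^2/\varepsilon^2+\ell(n,E))$~\cite{CMF} & $\Theta(n^2/\varepsilon^2+\log^*E)$\\
Wigner distribution & Gaussian protocols & $O(n^2/\varepsilon^2+\ell(n,E))$~\cite{CMF} & $\Theta(n^2/\varepsilon^2+\log^*E)$\\\bottomrule
\end{tabular}
\caption{Copies needed for error $\varepsilon$ and success probability $2/3$ when $\|\Sigma\|\le E$. The terms $n^3/\varepsilon^2$ and $n^2/\varepsilon^2$ in the lower bounds come from~\cite{CMF}. All upper bounds in the last column, and the $\log^*E$ lower bound, are new.}\label{tab}
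\end{table}

\section{Preliminaries}

We use the conventions of~\cite{CMF}. The quadratures $\hat R=(\hat q_1,\dots,\hat q_n,\hat p_1,\dots,\hat p_n)$ obey $[\hat R_k,\hat R_l]=i\Omega_{kl}$ with $\Omega=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. The Gaussian state $\rho(\mu,\Sigma)$ has Wigner function $\mc N(\mu,\Sigma)$, and the vacuum has $\Sigma=I/2$. The state is \emph{centered} if $\mu=0$. The energy promise is $\|\Sigma\|\le E$ in operator norm, with $E\ge1$ and $\mu$ unrestricted. The general-dyne measurement whose \emph{seed} is a valid covariance matrix $V$ returns a sample of $\mc N(\mu,\Sigma+V)$. Heterodyne detection is the case $V=I/2$.

A \emph{Gaussian protocol} receives $N$ copies of the state and finitely many vacuum ancillas. In each step it applies a Gaussian unitary to the modes that remain and homodynes one of them. Its choices may depend on private randomness and on all earlier outcomes. The number of steps is finite but unrestricted. Gaussian channels and general-dyne measurements are special cases. A POVM is \emph{classical} if its elements have non-negative Wigner functions. Every Gaussian protocol implements a classical POVM~\cite{ME}.

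We call $M$ a \emph{$K$-estimate} of $\Sigma$ if $\Sigma\le M\le K\Sigma$. The promise supplies a $4E^2$-estimate, namely $EI$. An $O(1)$-estimate is enough to undo the squeezing, after which known heterodyne estimators finish the job. Finally, $\log^*E$ is the number of applications of $\log_2$ that bring $E$ to at most $1$.

\section{Results}

This section states the results and outlines the arguments. Complete proofs are in the appendices.

\subsection{Warm-up: Measuring the same copies many times}

Let $r$ be one sample from the joint Wigner function of all the copies. A \emph{query algorithm} chooses vectors $a_1,\dots,a_T$ adaptively and receives
\[
y_t=a_t\cdot r+\xi_t,\qquad \xi_t\sim\mc N(0,1)\text{ independent}.
\]
It is \emph{admissible} if, on every run, the $T\times T$ matrix $\Lambda_{st}=a_s^T\Omega a_t$ satisfies $\|\Lambda\|\le2$. The point $r$ never changes. The constraint on $\Lambda$ accounts for all measurement back-action.

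\begin{lemma}[Gaussian protocols as query algorithms]\label{le:query}
The following hold for Gaussian input states.
\begin{enumerate}
\item[(a)] Every admissible query algorithm is implemented exactly by a Gaussian protocol.
\item[(b)] Every Gaussian protocol preceded by pure loss of transmissivity $\eta<1$ is simulated exactly by an admissible query algorithm. The norms $|a_t|$ can be made smaller than any prescribed positive number.
\end{enumerate}
\end{lemma}

One round of the protocol of~\cite{BMEM} uses $O(n)$ copies to turn a $K$-estimate into an $O(\sqrt K)$-estimate. By querying the same copies repeatedly we turn it into a $\mathrm{poly}(n,\log K)$-estimate.

\begin{lemma}[Logarithm step]\label{le:log}
There is an absolute constant $C_0$ with the following property. Let $\lambda\ge C_0k$ be an integer. Given a $2^{\lambda^2}$-estimate of the covariance $\Gamma$ of a centered $k$-mode Gaussian state, a Gaussian protocol on $2k$ copies returns a $\lambda^{23}$-estimate of $\Gamma$ with probability at least $1-1/\lambda$.
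\end{lemma}

\begin{proof}[Proof sketch]
Measure with noise only moderately smaller than the current estimate. This halves the excess of the estimate over $\Gamma$. The back-action is a moderate multiple of $\Gamma$, however poor the estimate is. The gains multiply over the rounds, while the back-action only adds. See App.~\ref{app:query}.
\end{proof}

Iterating Lemma~\ref{le:log} already leads to $O(n^3/\varepsilon^2+n\log^*E)$ copies. We next show that $\log^*E$ is necessary and that the factor $n$ is not.

\subsection{Lower bound for Gaussian protocols}

\begin{theorem}[Lower bound with Gaussian protocols]\label{th:lower}
Suppose a Gaussian protocol on $N$ copies learns every centered pure $n$-mode Gaussian state with $\|\Sigma\|\le E$ to trace distance $1/3$ with probability $2/3$. Then
\[
N+\log^*N\ge\log^*E-O(1).
\]
The same holds for learning the Wigner distribution to total variation distance $1/3$.
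\end{theorem}

\begin{proof}[Proof sketch]
Take a vacuum mode sheared by an unknown amount $x$. The Wigner sample of $N$ copies is proportional to $(q,xq+w)$, with $q,w$ standard Gaussian vectors in $\R^N$. The information about $x$ must grow through a long sequence of scales. At most of these scales, the direction of $\R^N$ that carries the information is one along which $q$ is already known accurately. Admissibility then forces all much finer information to come from a nearly orthogonal direction. So a new direction is needed each time the uncertainty about $x$ falls to roughly its logarithm, and only $N$ directions exist. See App.~\ref{app:lower}.
\end{proof}

\subsection{Upper bound for Gaussian protocols}

\begin{theorem}[Optimal learning with Gaussian protocols]\label{th:main}
There are absolute constants $\varepsilon_0,E_0>0$ such that the following holds for all $n\ge1$, $\varepsilon\le\varepsilon_0$ and $E\ge E_0$. For a Gaussian protocol to learn every $n$-mode Gaussian state with $\|\Sigma\|\le E$ to trace distance $\varepsilon$ with probability $2/3$,
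\[
N=\Theta\big(n^3/\varepsilon^2+\log^*E\big)
\]
copies are necessary and sufficient. The number is $\Theta(n^2/\varepsilon^2+\log^*E)$ if the state is promised to be pure, or if the task is to learn its Wigner distribution to total variation distance $\varepsilon$.
\end{theorem}

\begin{proof}[Proof sketch]
We split the problem into $2n$ levels. At level $j$, all quadratures after the $j$-th are covered by added noise, so consecutive levels differ by a matrix of rank one. If level $j-1$ is already well known, a logarithm step at level $j$ involves only $O(1)$ modes on average. The other modes are either so hot that they can be heterodyned away or so cold that they can be ignored. A batch of $O(n)$ copies therefore pays for $n$ logarithm steps at one level. We run the levels as a pipeline, each slightly behind the previous one. The lag makes the disturbance caused by earlier levels negligible for later ones, so all levels can share the same batch. See App.~\ref{app:upper}.
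\end{proof}

\subsection{On energy dependence and Wigner negativity}

\begin{theorem}[Optimal learning with classical measurements]\label{th:classical}
A classical measurement on $O(n^3/\varepsilon^2)$ copies learns every $n$-mode Gaussian state to trace distance $\varepsilon$ with probability $2/3$, with no energy promise. Hence the sample complexity of classical measurements is $\Theta(n^3/\varepsilon^2)$ for $\varepsilon\le\varepsilon_0$.
\end{theorem}

\begin{proof}[Proof sketch]
We construct a single-mode POVM with non-negative Wigner function that measures the slope $p/q$. It estimates a one-mode covariance to a constant factor at any energy. Within one level of the previous construction, it skips all scales at which only one mode is involved. This leaves $O(n)$ scales per level, each costing $O(n)$ copies. See App.~\ref{app:classical}.
\end{proof}

\section{Discussion}

\subsection{Prior works and context}

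Trace-distance guarantees for Gaussian tomography begin with~\cite{MMB}. The strategy of first unsqueezing and then heterodyning, and the square-root step of Lemma~\ref{le:sqrt}, are from~\cite{BMEM}. We change only the unsqueezing stage. The dependence on $n$ and $\varepsilon$ in our theorems rests on~\cite{BMEM,CMF,PZCP}.

The closest work on energy dependence is~\cite{CGYZ}. Its $\Omega(\log\log E)$ bound sums Fisher information over rounds, each of which is one general-dyne measurement of fresh copies. Theorem~\ref{th:main} does not contradict it, because our protocol acts again on partly measured copies. It shows that the bound does not extend to all Gaussian operations. Theorem~\ref{th:lower} shows that the qualitative conclusion of~\cite{CGYZ}, that some energy dependence is unavoidable, does extend. As in~\cite{CMF,CGYZ}, the hard instances are squeezed states of one mode with an unknown orientation.

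Energy-independent learning is known with non-Gaussian measurements~\cite{CFG,CGYZ,Rubin}. In particular, Rubin~\cite{Rubin} obtains $O(n^3/\varepsilon^2)$ with covariant measurements on blocks of $O(n)$ copies. The new point of Theorem~\ref{th:classical} is that no Wigner negativity is needed. Non-adaptive single-copy Gaussian measurements are treated in~\cite{CMF,PZCP}.

Several of our tools have older roots. Feedback during the measurement of a single pulse is the idea behind adaptive phase measurement, where a logarithmic excess noise also appears~\cite{WK,BW}. The iteration in Lemma~\ref{le:log} resembles recursive preconditioning in private covariance estimation~\cite{KLSU}, and privacy is related to gentle measurement in~\cite{AR}. Lemma~\ref{le:query} builds on the phase-space description of Gaussian operations~\cite{ME,BRS} and on the joint measurement of Arthurs and Kelly~\cite{AK}. Lemma~\ref{le:clone} is the asymmetric Gaussian cloner~\cite{CIR,Fiurasek}.

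\subsection{Open problems}

\paragraph{Many modes without quantum memory.} In the model of~\cite{CGYZ}, it remains open whether $\log\log E$ must be multiplied by a growing function of $n$. Our pipeline needs partial measurements and does not decide this.

\paragraph{Other resources.} We count only copies. The protocol of Theorem~\ref{th:main} uses ideal squeezing and a very large number of homodyne steps. What is the best tradeoff between copies and rounds of feed-forward?

\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Notation and known results}

For a positive definite $M$ put $M^\vee:=\frac14\Omega^TM^{-1}\Omega$. This map reverses the matrix order and commutes with symplectic congruence. A matrix $\Gamma>0$ is a valid covariance exactly when $\Gamma^\vee\le\Gamma$. Hence, for valid $\Gamma$,
\begin{equation}\label{eq:dual}
\Gamma\le M\quad\Longrightarrow\quad M^\vee\le\Gamma .
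\end{equation}
In particular $\|\Sigma\|\le E$ gives $\Sigma\ge I/(4E)$.

The \emph{Williamson frame} of $M$ is a system of symplectic coordinates in which $M=\bigoplus_k\nu_kI_2$, mode by mode. There $M^\vee=\bigoplus_k(4\nu_k)^{-1}I_2$. If $M$ is known, a Gaussian unitary takes the state to this frame. We write $\cnt_M(\theta)$ for the number of symplectic eigenvalues $\nu_k\le\theta$.

A balanced beam splitter turns two copies of $\rho(\mu,\Sigma)$ into one copy of $\rho(0,\Sigma)$. So centered copies cost a factor of two. In the upper bounds, a protocol aborts if an earlier failure makes one of its steps impossible.

\begin{lemma}[Known results]\label{le:known}\leavevmode
\begin{enumerate}
\item[(a)] For small enough $\varepsilon$, the following lower bounds hold on families with $\|\Sigma\|=O(1)$. Classical measurements need $\Omega(n^3/\varepsilon^2)$ copies to learn a Gaussian state. Arbitrary measurements need $\Omega(n^2/\varepsilon^2)$ copies to learn its Wigner distribution, and $\Omega(n^2/\varepsilon^2)$ copies to learn a passive Gaussian state \cite[Theorems 2, 1 and 6, and their proofs]{CMF}.
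\item[(b)] There is a channel that turns $N$ copies of any passive $n$-mode Gaussian state into $N$ copies of one random $2n$-mode Gaussian purification, whose covariance has norm at most $4\|\Sigma\|$ \cite{CFG}, \cite[App.~D.2]{CMF}.
\item[(c)] Suppose $\|\Sigma^{-1}\|=O(1)$. With probability $0.9$, heterodyne detection learns $\rho(\mu,\Sigma)$ from $O(n^3/\varepsilon^2)$ copies \cite[Theorem 10]{BMEM} and its Wigner distribution from $O(n^2/\varepsilon^2)$ copies \cite[App.~B.2]{CMF}. If the state is pure, then $\|\Sigma\|=\|\Sigma^{-1}\|/4=O(1)$, and $O(n^2/\varepsilon^2)$ copies suffice to learn it \cite[Theorem 6]{PZCP}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Square-root step, after \cite{BMEM}]\label{le:sqrt}
Let $\Gamma$ be the covariance of a centered $n$-mode Gaussian state.
\begin{enumerate}
\item[(a)] In the Williamson frame of a $K$-estimate of $\Gamma$, we have $I/2\le\sqrt K\,\Gamma$.
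\item[(b)] Given a seed $V\le\kappa\Gamma$ with $\kappa\ge1$, one obtains a $4\kappa$-estimate with probability $1-\delta$ from $O(n+\log\delta^{-1})$ copies.
\end{enumerate}
So one step turns a $K$-estimate into a $4\sqrt K$-estimate, and $r$ steps turn it into a $16K^{2^{-r}}$-estimate.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $2\Gamma\ge M/K+M^\vee$, and $\nu/K+1/(4\nu)\ge K^{-1/2}$. This gives (a). For (b), measure with seed $V$. By standard concentration, the empirical covariance lies between $\frac23(\Gamma+V)$ and $\frac43(\Gamma+V)$. Multiply it by $3/2$.
\end{proof}

\begin{lemma}\label{le:square}
Let $G$ be a $d\times d$ matrix of independent standard Gaussians, and let $\lambda\ge d$. Then $GG^T\le\lambda^3I$ except with probability $2d^2e^{-\lambda/2}$, and $GG^T\ge\lambda^{-5}I$ except with probability $d/\lambda^2$.
\end{lemma}

\begin{proof}
The first bound holds if all entries are at most $\sqrt\lambda$ in absolute value. For the second, $\|G^{-1}\|_F^2=\sum_i\delta_i^{-2}$, where $\delta_i$ is the distance from column $i$ to the span of the others. Each $\delta_i$ is distributed as $|\mc N(0,1)|$, so $\Pr(\delta_i<\lambda^{-2})\le\lambda^{-2}$.
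\end{proof}

\section{On Gaussian protocols and linear queries}\label{app:query}

\begin{proof}[Proof of Lemma~\ref{le:query}]
In the Heisenberg picture, a Gaussian protocol measures an adaptively chosen sequence of commuting quadratures of the input and the ancillas, up to known shifts. Conversely, any such sequence can be measured. Indeed, a quadrature that commutes with the homodyned ones is a combination of those and of a quadrature of the remaining modes. For Gaussian inputs, the outcomes have the law obtained by evaluating the linear forms on one Wigner sample $(r,z)$, where $z\sim\mc N(0,I/2)$ belongs to the ancillas~\cite{ME,BRS}.

So outcome $t$ is $a_t\cdot r+b_t\cdot z$, and commutation reads
\begin{equation}\label{eq:commute}
a_s^T\Omega a_t=-b_s^T\Omega b_t .
\end{equation}
If the $b_t$ are orthogonal and $|b_t|^2=2$, then $b_t\cdot z$ is standard Gaussian conditionally on $r$ and the past. The outcomes are then answers to the queries $a_t$.

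(a) Admissibility says $2I-i\Lambda\ge0$. By incremental Cholesky factorization, choose $\beta_t\in\mathbb C^T$, depending only on $a_1,\dots,a_t$, with $\beta_s^\dagger\beta_t=2\delta_{st}-i\Lambda_{st}$. Put $b_t=(\mathrm{Re}\,\beta_t,\mathrm{Im}\,\beta_t)$, a quadrature of $T$ ancillas. Then $b_s\cdot b_t=2\delta_{st}$ and $b_s^T\Omega b_t=-\Lambda_{st}$, as required.

(b) Count the environment of the loss among the ancillas. A quadrature $(a',b')$ of the original protocol becomes $a=\sqrt\eta\,a'$, $b=(b',\sqrt{1-\eta}\,a')$. Every linear combination $(a,b)$ of these satisfies $|a|^2\le\frac{\eta}{1-\eta}|b|^2$. Apply Gram--Schmidt to the $b_t$ as they arrive, and apply the same linear operations to the $a_t$ and to the outcomes. If a new $b_t$ becomes zero, so does $a_t$, and the outcome is already known. Otherwise normalize to $|b_t|^2=2$. Equation~\eqref{eq:commute} is preserved and gives $\|\Lambda\|\le2$. Also $|a_t|^2\le2\eta/(1-\eta)$.

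Finally, replace each query $a$ by $m$ repetitions of $a/\sqrt m$. The sum of the answers divided by $\sqrt m$ is an answer to $a$. The matrix $\Lambda$ is tensored with a rank-one projector, so its norm is unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:log}]
We give an admissible query algorithm. Let $X$ be the $2k\times2k$ matrix whose columns are the Wigner samples of the copies. Put $T=\lambda^2$ and $g=12\lambda^8$, and let $M_0$ be the given estimate. For $t=0,\dots,T-1$ set
\[
V_t=\frac{M_t}{g}+gT^2\sum_{s\le t}M_s^\vee .
\]
Query every row of $V_t^{-1/2}$ on every copy. Multiplying the answers by $V_t^{1/2}$ gives $Y_t=X+V_t^{1/2}G_t$, where $G_t$ is a fresh standard Gaussian matrix. Set
\[
M_{t+1}=2\lambda^5\big(Y_tY_t^T+\lambda^3V_t\big).
\]

\emph{Admissibility.} Queries on different copies commute. On one copy, $\Lambda$ consists of $T\times T$ blocks $V_s^{-1/2}\Omega V_t^{-1/2}$. For $s\le t$ we have $V_s^{-1}\le gM_s^{-1}$ and $V_t\ge gT^2M_s^\vee$. Therefore
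\[
\big\|V_s^{-1/2}\Omega V_t^{-1/2}\big\|^2\le4g\,\big\|V_t^{-1/2}M_s^\vee V_t^{-1/2}\big\|\le4/T^2 .
\]
By antisymmetry all blocks have norm at most $2/T$. So $\|\Lambda\|\le2$ on every run.

\emph{Accuracy.} For large $C_0$, Lemma~\ref{le:square} shows that with probability at least $1-1/\lambda$,
\[
\lambda^{-5}\Gamma\le XX^T\le\lambda^3\Gamma\qquad\text{and}\qquad G_tG_t^T\le\lambda^3I\ \text{ for all }t .
\]
Assume this. Then $XX^T\le2Y_tY_t^T+2\lambda^3V_t$, so $\Gamma\le M_{t+1}$ for every $t$. By \eqref{eq:dual}, $V_t\le M_t/g+gT^3\Gamma$. Also $Y_tY_t^T\le2\lambda^3\Gamma+2\lambda^3V_t$. Hence
\[
M_{t+1}\le4\lambda^8\Gamma+6\lambda^8V_t\le\tfrac12M_t+76\lambda^{22}\Gamma .
\]
It follows that $M_T\le2^{-T}M_0+152\lambda^{22}\Gamma\le\lambda^{23}\Gamma$.
\end{proof}

\section{Lower bound for Gaussian protocols}\label{app:lower}

\subsection{The hard family}

Let $\psi_x$ be the centered pure one-mode state with covariance
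$\Sigma_x=\frac12\left(\begin{smallmatrix}1&x\\x&1+x^2\end{smallmatrix}\right)$.
For $n>1$ append vacuum modes. Suppose $|x-x'|\ge10$. The fidelity of $\psi_x$ and $\psi_{x'}$ is $\det(\Sigma_x+\Sigma_{x'})^{-1/2}\le26^{-1/2}$, so their trace distance exceeds $2/3$. The event $\sqrt2\,|p-xq|\le2$ has probability above $0.95$ under the first Wigner function and below $0.16$ under the second. So the total variation distance also exceeds $2/3$. In either task, a learner therefore yields an estimate $\hat x$ with $|\hat x-x|\le10$ with probability $2/3$.

Define
\[
b_0=10^6N,\qquad b_{i+1}=2^{b_i^{43}},\qquad L=b_N .
\]
We will show that no Gaussian protocol on $N$ copies produces such an estimate for all $x\in[0,2L]$. This proves Theorem~\ref{th:lower}. Indeed, these states have $\|\Sigma_x\|\le1+2L^2\le b_N^{44}$, so a learner can exist only if $E<b_N^{44}$. Since $b_{i+1}^{44}\le2^{b_i^{44}}$, this gives $\log^*E\le N+\log^*(b_0^{44})=N+\log^*N+O(1)$.

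Suppose such a protocol exists. As $\eta\to1$, pure loss changes $\psi_x^{\otimes N}$ by a trace distance that tends to zero uniformly on $[0,2L]$. By Lemma~\ref{le:query}(b), there is an admissible algorithm, with $T$ arbitrarily short queries, that succeeds with probability $0.65$ for every $x\in[0,2L]$. Let $P_x$ be the law of its transcript. We include its private randomness in the transcript at time $0$.

Write the Wigner sample as $(q,xq+w)/\sqrt2$, with independent standard Gaussian $q,w\in\R^N$. Write $a_t=\sqrt2(\alpha_t,c_t)$ and $u_t(x)=\alpha_t+xc_t$. Then
\[
y_t=u_t(x)\cdot q+c_t\cdot w+\xi_t .
\]
Let $U_t(x)$ and $C_t$ be the $t\times N$ matrices with rows $u_r(x)$ and $c_r$, $r\le t$. Admissibility gives
\begin{equation}\label{eq:adm}
\|C_tU_s(x)^T-U_t(x)C_s^T\|\le1\qquad\text{for all }s,t,x .
\end{equation}
Define the following functions of $x$ and of the queries:
\begin{gather*}
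S_t=I+U_tU_t^T,\qquad H_t=C_t^TS_t^{-1}C_t,\qquad h_t=\Tr H_t,\\
\Xi_t=(I+U_t^TU_t)^{-1},\qquad d_{s,t}=\Tr\Xi_s-\Tr\Xi_t .
\end{gather*}
Here $H_0=0$ and $\Xi_0=I$. Informally, $H_t$ bounds the information gathered about $x$, and $\Xi_t$ is the uncertainty left about $q$.

\subsection{Deterministic inequalities}

\begin{lemma}\label{le:det}
Let $s\le t$ and $x'=x+\Delta$ with $\Delta\ne0$. Quantities without an argument are evaluated at $x$.
\begin{enumerate}
\item[(i)] $H_s\le H_t$, and $h_t\le(1+2|u_t|^2)h_{t-1}+2|c_t|^2$.
\item[(ii)] If $\Delta^2h_t\le1/16$, then $\frac12H_s\le H_s(x')\le2H_s$.
\item[(iii)] If $\Delta^2h_t\le1/16$, then $\Tr(H_t\Xi_t^2)\le6\big(d_{s,t}(x)+d_{s,t}(x')\big)/\Delta^2+18h_s$.
\item[(iv)] If $h_t\le1$, then $H_t\le4\Xi_s+2h_sI$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $e\in\R^N$,
\begin{equation}\label{eq:var}
e^TH_te=\min_{v\in\R^N}\big(|C_te-U_tv|^2+|v|^2\big).
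\end{equation}
This is nondecreasing in $t$. The minimizer $v$ at time $t-1$ has $|v|^2\le e^TH_{t-1}e$. Using it at time $t$ adds $(c_t\cdot e-u_t\cdot v)^2\le2(c_t\cdot e)^2+2|u_t|^2e^TH_{t-1}e$. Sum over an orthonormal basis.

(ii) We have $C_sC_s^T\le h_sS_s$. The vectors $(f,U_s(x)^Tf)$ and $(f,U_s(x')^Tf)$ therefore differ by at most $|\Delta||C_s^Tf|\le\frac14(f^TS_sf)^{1/2}$. So $\frac9{16}S_s\le S_s(x')\le\frac{25}{16}S_s$, which gives the claim.

(iii) Let $\Pi_r(x)$ be the orthogonal projector of $\R^N\oplus\R^T$ onto
\[
\mc G_r(x)=\{(v,y):\ y_j=u_j(x)\cdot v\text{ for all }j\le r\}.
\]
Let $Z_r(x)$ be the map $e\mapsto\Pi_r(x)(e,0)=(\Xi_re,U_r\Xi_re,0)$. The upper left block of $\Pi_r$ is $\Xi_r$, and $\mc G_t\subseteq\mc G_s$. Hence $\|Z_s-Z_t\|_F^2=d_{s,t}$, both at $x$ and at $x'$.

By \eqref{eq:var}, the squared distance from $(v,y)\in\mc G_r(x)$ to $\mc G_r(x')$ is $\Delta^2v^TH_r(x')v$. The same holds with $x$ and $x'$ exchanged. Together with (ii), this has two consequences. First, the columns of $Z_t(x')$ lie in $\mc G_t(x')$, so
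\[
\|Z_t(x)-Z_t(x')\|_F^2\ge\Delta^2\Tr\big(\Xi_tH_t(x')\Xi_t\big)\ge\tfrac12\Delta^2\Tr(H_t\Xi_t^2).
\]
Second, with $\Pi=\Pi_s(x)$ and $\Pi'=\Pi_s(x')$,
\begin{align*}
\|Z_s(x)-Z_s(x')\|_F^2\le\|\Pi-\Pi'\|_F^2&=\|(I-\Pi')\Pi\|_F^2+\|(I-\Pi)\Pi'\|_F^2\\
&=\Delta^2\Tr\big(H_s(x')\Xi_s+H_s\Xi_s(x')\big)\le3\Delta^2h_s .
\end{align*}
The triangle inequality gives $\frac12\Delta^2\Tr(H_t\Xi_t^2)\le3\big(d_{s,t}(x)+d_{s,t}(x')+3\Delta^2h_s\big)$.

(iv) Given $e$, put $v=\Xi_se$ and $f=U_sv$. Then $e=v+U_s^Tf$ and $|v|^2+|f|^2=e^T\Xi_se$. Also $f^TS_sf=e^TU_s^TU_s\Xi_se\le|e|^2$, so $|C_s^Tf|^2\le h_s|e|^2$. Write
\[
C_te=C_tv+U_tC_s^Tf+(C_tU_s^T-U_tC_s^T)f
\]
and apply $S_t^{-1/2}$. The matrices $S_t^{-1/2}C_t$, $S_t^{-1/2}U_t$ and $S_t^{-1/2}$ are contractions. By \eqref{eq:adm}, $(e^TH_te)^{1/2}\le|v|+\sqrt{h_s}\,|e|+|f|$. Squaring proves (iv).
\end{proof}

\subsection{Stopped transcripts}

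Let $\tau(x,\theta)$ be the first $t$ with $h_t(x)\ge\theta$, or $T$ if there is none. For fixed $x$ and $\theta$ this is a stopping time of the transcript, whatever the true parameter is. Take the queries so short that $|u_t(x)|^2\le1/4$ on $[0,2L]$ and $|c_t|^2\le1/(4L)$. By Lemma~\ref{le:det}(i),
\begin{equation}\label{eq:overshoot}
h_{\tau(x,\theta)}(x)\le2\theta\qquad\text{for }x\in[0,L],\ \theta\ge1/L .
\end{equation}

\begin{lemma}\label{le:tv}
Let $x\in[0,L]$, $\theta\ge1/L$ and $0<\Delta\le1/(6\sqrt\theta)$. The laws under $P_x$ and $P_{x+\Delta}$ of the transcript stopped at $\tau=\tau(x,\theta)$ have total variation distance at most $2\Delta\sqrt{N\theta}$.
\end{lemma}

\begin{proof}
Let the true parameter be $x'\in[x,x+\Delta]$, and evaluate all matrices at $x'$ and time $\tau$. By \eqref{eq:overshoot} and Lemma~\ref{le:det}(ii), $\Tr H\le4\theta$.

The derivative in $x'$ of the log-density of the sample $(q,x'q+w)$ is $w\cdot q$. The stopped transcript $\mc T$ is produced from the sample by a kernel that does not depend on $x'$. So the derivative of the law of $\mc T$ has $L^1$ norm $\E\,|\E[w\cdot q\mid\mc T]|$.

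Each query, and the decision to stop, is determined by the earlier transcript. Hence $(q,w)$ given $\mc T$ is Gaussian with covariance $I-A^T(S+CC^T)^{-1}A$, where $A=(U\ \ C)$. Call its mean $(\hat q,\hat w)$, and put $F=C^T(S+CC^T)^{-1}C\le H$. The law of total variance gives $\E|\hat w|^2=\E\Tr F\le4\theta$ and $\E|\hat q|^2\le N$. Moreover,
\[
\E[w\cdot q\mid\mc T]=\hat w\cdot\hat q-\Tr\big(C^T(S+CC^T)^{-1}U\big).
\]
By Cauchy--Schwarz the trace is at most $\sqrt{N\Tr F}$ in absolute value. So the $L^1$ norm is at most $4\sqrt{N\theta}$. Integrate over $x'$ and divide by two.
\end{proof}

Put $\theta_0=1/b_0$. We claim that
\begin{equation}\label{eq:reach}
P_x\big(h_T(x)\ge\theta_0\big)>1/4\qquad\text{for all }x\in[0,L].
\end{equation}
The event that $h_T(x)<\theta_0$ and $|\hat x-x|\le10$ is determined by the transcript stopped at $\tau(x,\theta_0)$. Under $P_{x+21}$ it is a failure, so it has probability at most $0.35$. By Lemma~\ref{le:tv}, its probability under $P_x$ is at most $0.392$. Thus $P_x(h_T(x)<\theta_0)\le0.392+0.35<3/4$.

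The next lemma finds a scale at which the information about $x$ lies along directions where $q$ is well known.

\begin{lemma}\label{le:scale}
Let $0<\gamma<1/10$, $J=\lceil24000N^2/\gamma^4\rceil$ and $g_j=\gamma(\gamma/100)^j$. Assume $g_J\ge1/L$. Draw $x$ uniformly from $[0,L]$ and the transcript from $P_x$. There is a deterministic $j\in\{0,\dots,J-1\}$ such that, with probability at least $1-\gamma$,
\[
\Tr\big(H_t(x)\Xi_t(x)^2\big)\le\gamma g_j\qquad\text{at }t=\tau(x,g_j).
\]
\end{lemma}

\begin{proof}
Let $I_j=[g_{j+1}/2,4g_j]$ and
\[
D_j(x')=\sum_{r=1}^Td_{r-1,r}(x')\,\mathbf 1[h_r(x')\in I_j].
\]
No number lies in more than two of the intervals $I_j$. The terms $d_{r-1,r}$ are non-negative and sum to at most $N$. So $\sum_jD_j\le2N$. Choose $j<J$ such that $D_j(x')$ has mean at most $2N/J$ when $x'$ is uniform on $[0,2L]$ and the transcript is drawn from $P_{x'}$. If $x'$ is instead uniform on a subinterval of length $L$, the mean is at most $4N/J$.

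Put
\[
s=\tau(x,g_{j+1}),\qquad t=\tau(x,g_j),\qquad \Delta=\frac{\gamma}{10\sqrt{Ng_j}}\le L,\qquad\zeta=\frac{\gamma^3}{2400N}.
\]
For $s<r\le t$ we have $h_r(x)\in[g_{j+1},2g_j]$. By Lemma~\ref{le:det}(ii), $h_r(x+\Delta)\in I_j$. So on every transcript, $d_{s,t}(x)\le D_j(x)$ and $d_{s,t}(x+\Delta)\le D_j(x+\Delta)$.

By Markov's inequality, the averages over $x\in[0,L]$ of
\[
P_x\big(d_{s,t}(x)>\zeta\big)\qquad\text{and}\qquad P_{x+\Delta}\big(d_{s,t}(x+\Delta)>\zeta\big)
\]
are each at most $4N/(J\zeta)\le0.4\gamma$. The second event is determined by the transcript stopped at $t$. By Lemma~\ref{le:tv}, replacing $P_{x+\Delta}$ by $P_x$ raises its probability by at most $0.2\gamma$. So with probability at least $1-\gamma$ neither event occurs. In that case Lemma~\ref{le:det}(iii) and \eqref{eq:overshoot} give
\[
\Tr(H_t\Xi_t^2)\le12\zeta/\Delta^2+36g_{j+1}=0.86\,\gamma g_j .\qedhere
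\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

We construct thresholds $\theta_0>\theta_1>\dots>\theta_N$ with $\theta_i\ge1/b_i$. Given $\theta_i$ with $i<N$, apply Lemma~\ref{le:scale} with $\gamma=\gamma_i:=\theta_i^{10}$. Here $J+1\le b_i^{42}$ and $\log_2(100/\gamma_i)\le b_i$. So $g_J\ge1/b_{i+1}\ge1/L$, as the lemma requires. Let $\theta_{i+1}$ be the value $g_j$ that it provides. Then $1/b_{i+1}\le\theta_{i+1}\le\gamma_i$.

Since $\sum_{i<N}\gamma_i<1/4$, \eqref{eq:reach} and a union bound give an $x$ and a transcript for which, with $\tau_i=\tau(x,\theta_i)$,
\[
\theta_i\le h_{\tau_i}\le2\theta_i\quad(0\le i\le N),\qquad\Tr(H_{\tau_i}\Xi_{\tau_i}^2)\le\gamma_{i-1}\theta_i\quad(1\le i\le N).
\]
Let $v_i\in\R^N$ be a unit top eigenvector of $H_{\tau_i}$, so that $H_{\tau_i}\ge(\theta_i/N)v_iv_i^T$. For $i\ge1$ it follows that $v_i^T\Xi_{\tau_i}v_i\le|\Xi_{\tau_i}v_i|\le\sqrt{N\gamma_{i-1}}$.

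Let $k<i$. Then $\tau_i\le\tau_k$, and Lemma~\ref{le:det}(iv) gives
\[
\frac{\theta_k}N(v_k\cdot v_i)^2\le v_i^TH_{\tau_k}v_i\le4\sqrt{N\gamma_{i-1}}+4\theta_i\le8\sqrt N\,\theta_k^5 .
\]
Hence $(v_k\cdot v_i)^2\le8N^{3/2}\theta_0^4<N^{-2}$. The Gram matrix of $v_0,\dots,v_N$ is strictly diagonally dominant. So these $N+1$ vectors of $\R^N$ are linearly independent, a contradiction. \qed

\section{Upper bound for Gaussian protocols}\label{app:upper}

\subsection{Hot modes and cold modes}

Say that $M\ge\Gamma$ is \emph{$\beta$-accurate on a hyperplane} if $w^TMw\le\beta\,w^T\Gamma w$ for all $w$ in some subspace of codimension at most one.

\begin{lemma}\label{le:tools}
Let $\Gamma$ be a valid covariance and $M\ge\Gamma$. In (c) and (d), work in the Williamson frame of $M$.
\begin{enumerate}
\item[(a)] If $M'\ge\Gamma$, the harmonic mean $2(M^{-1}+M'^{-1})^{-1}$ is at least $\Gamma$, at most $2M$, and at most $2M'$.
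\item[(b)] $\cnt_M(\theta)\le\cnt_\Gamma(\theta)$. If $M$ is $\beta$-accurate on a hyperplane, then $\cnt_\Gamma(\theta)\le\cnt_M(\beta\theta)+1$.
\item[(c)] (Cold modes.) Let $\theta,\kappa\ge1$. Let $A$ be a set of modes with $\nu_k\le\theta$, and let $B$ be its complement. If $D$ is a $\kappa$-estimate of the marginal $\Gamma_B$, then $2(M_A\oplus D)$ is a $28\kappa\theta^2$-estimate of $\Gamma$.
\item[(d)] (Hot modes.) Let $M$ be a $K$-estimate. Let $A$ be the set of modes with $\nu_k>K$, and let $B$ be its complement. Gaussian operations with feed-forward turn $m\ge2|A|$ copies of $\rho(0,\Gamma)$ into $m-2|A|$ copies of a state $\rho(0,\Gamma')$ on $B$, with the following properties.
\begin{itemize}
\item $M_B$ is a $K$-estimate of $\Gamma'$. It is $\beta$-accurate on a hyperplane if $M$ is.
\item If $V'\le\kappa\Gamma'$ is a seed on $B$ and $\kappa\ge1$, then the seed $\frac12I_A\oplus V'$ is at most $2\kappa\Gamma$.
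\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This follows because inversion reverses order.

(b) In the Williamson frame, the Hermitian matrix $\theta i\Omega-M$ has eigenvalues $\pm\theta-\nu_k$. So $\cnt_M(\theta)$ is the largest dimension of a complex subspace on which $\theta i\Omega\ge M$ as forms. The first claim follows. For the second, intersect such a subspace for $\Gamma$ with the complexified hyperplane. On the intersection, $\beta\theta i\Omega\ge\beta\Gamma\ge M$.

(c) We have $\Gamma\le2(\Gamma_A\oplus\Gamma_B)\le2(M_A\oplus D)$. By \eqref{eq:dual}, $M_A\oplus0\le4\theta^2M^\vee\le4\theta^2\Gamma$. Also $0\oplus\Gamma_B\le2\Gamma+2(\Gamma_A\oplus0)\le10\theta^2\Gamma$. So $2(M_A\oplus D)\le(8+20\kappa)\theta^2\Gamma$.

(d) Heterodyne the modes $A$ of all copies, and collect the outcomes as the columns of $Y\in\R^{2|A|\times m}$. Put $\tilde\Gamma=\Gamma+(\frac12I_A\oplus0)$. Given $Y$, the $B$ parts are independent Gaussian states. Their common covariance $\Gamma'$ is the Schur complement of the $A$ block of $\tilde\Gamma$, that is,
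\[
b^T\Gamma'b=\min_a\,(a,b)^T\tilde\Gamma(a,b).
\]
Their means are the columns of $QY$ for one unknown matrix $Q$. Choose an orthogonal $m\times m$ matrix whose last $m-2|A|$ columns lie in $\ker Y$, and mix the copies by the corresponding beam-splitter network. The joint covariance is unchanged, and the last $m-2|A|$ copies become centered.

Taking $a=0$ shows $\Gamma'\le\Gamma_B\le M_B$. The minimizer $w=(a,b)$ depends linearly on $b$. Since $M$ is block diagonal,
\[
b^TM_Bb\le w^TMw\le K\,w^T\Gamma w\le K\,b^T\Gamma'b .
\]
If $w$ lies in the hyperplane, which is one linear condition on $b$, we may replace $K$ by $\beta$.

Finally, $\frac12I_A\oplus0\le M/(2K)\le\Gamma/2$, and so $0\oplus\Gamma'\le\tilde\Gamma\le\frac32\Gamma$. Hence $\frac12I_A\oplus V'\le(\frac12+\frac32\kappa)\Gamma\le2\kappa\Gamma$.
\end{proof}

\subsection{Estimates that are accurate on a hyperplane}

Fix a large integer constant $C_1\ge C_0$, and put $\lambda_0=C_1n$ and $\lambda_{s+1}=2^{\lambda_s}$. Then $\lambda_{s+1}\ge\lambda_s^{100}$ and $\lambda_1\ge2^n$.

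\begin{lemma}\label{le:level}
Let $1\le a<b\le a+n$. Suppose we know a $\lambda_b^{50}$-estimate of an $n$-mode covariance $\Gamma$ that is $\lambda_a$-accurate on a hyperplane. Then a Gaussian protocol on $12n$ copies of $\rho(0,\Gamma)$ returns a $\lambda_a^{36}$-estimate, except with probability $\sum_{s=a}^{b-1}2/\lambda_s$.
\end{lemma}

\begin{proof}
Set aside $2n$ copies and put the other $10n$ in a pool. We perform steps $s=b,b-1,\dots,a+1$. Before step $s$, the pool holds copies of a centered state with covariance $\Gamma_s$. We know a $\lambda_s^{50}$-estimate $M_s$ of $\Gamma_s$ that is $2^{b-s}\lambda_a$-accurate on a hyperplane. Note that $2^{b-s}\lambda_a\le\lambda_a^2$. Initially $\Gamma_b=\Gamma$. Step $s$ is as follows.
\begin{enumerate}
\item Remove the hot modes by Lemma~\ref{le:tools}(d) with $K=\lambda_s^{50}$. Call the new covariance $\Gamma_{s-1}$, and the remaining block of the estimate $M_s'$. There remain $r_s=\cnt_{M_s}(\lambda_s^{50})$ modes.
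\item Call a remaining mode \emph{active} if $\nu_k>\lambda_{s-1}$, and let $k_s$ be the number of active modes. Take $2k_s$ copies from the pool and apply Lemma~\ref{le:log}, with $\lambda=\lambda_{s-1}$, to their active modes. This is allowed because $\lambda_s^{50}\le2^{\lambda^2}$. By Lemma~\ref{le:tools}(c), we obtain a $28\lambda_{s-1}^{25}$-estimate of $\Gamma_{s-1}$.
\item Let $M_{s-1}$ be the harmonic mean of this estimate and $M_s'$. It is a $\lambda_{s-1}^{26}$-estimate of $\Gamma_{s-1}$, and the accuracy on the hyperplane worsens by a factor of at most $2$.
\end{enumerate}

\emph{The pool suffices.} The removals of hot modes cost at most $2n$ copies in total. As long as no step has failed, Lemma~\ref{le:tools}(b) gives, for every $\theta$,
\[
\cnt_{M_{s-1}}(\theta)\le\cnt_{\Gamma_{s-1}}(\theta)\le\cnt_{M_s'}(\lambda_a^2\theta)+1\le\cnt_{M_s}(\lambda_a^2\theta)+1 .
\]
For $s\ge a+3$, two applications give
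\[
r_{s-2}\le\cnt_{M_s}(\lambda_{s-2}^{54})+2\le\cnt_{M_s}(\lambda_{s-1})+2=r_s-k_s+2 .
\]
So $k_s\le r_s-r_{s-2}+2$. For the last two steps use $k_s\le r_s$. The sum telescopes, and $\sum_sk_s\le2n+2(b-a)\le4n$. The same bound applies to any initial segment of the steps. So at most $10n$ copies are drawn from the pool.

\emph{The output.} The matrix $M_a$ is a seed with $M_a\le\lambda_a^{26}\Gamma_a$. Lift it through the $b-a$ removals by the last part of Lemma~\ref{le:tools}(d). This gives a known seed $V\le2^n\lambda_a^{26}\Gamma\le\lambda_a^{27}\Gamma$. Measure the $2n$ reserved copies with seed $V$, and let $Y$ be the matrix of outcomes. By Lemma~\ref{le:square}, except with probability $1/\lambda_a$, the matrix $\lambda_a^5YY^T$ is a $\lambda_a^8$-estimate of $\Gamma+V$. It is then a $\lambda_a^{36}$-estimate of $\Gamma$. Step $s$ fails with probability at most $1/\lambda_{s-1}$, which gives the stated bound.
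\end{proof}

\subsection{Sharing copies between levels}

\begin{lemma}[Asymmetric cloner, cf.\ \cite{CIR,Fiurasek}]\label{le:clone}
For every $2n\times2n$ matrix $W>0$, there is a Gaussian channel from one $n$-mode register to two that maps $\rho(0,\Gamma)$ to a state with marginals $\rho(0,\Gamma+W)$ and $\rho(0,\Gamma+W^\vee)$.
\end{lemma}

\begin{proof}
Take $2n$ ancillas in the centered pure Gaussian state whose positions $\hat\xi$ have covariance $W$ and whose momenta $\hat\pi$ have covariance $W^{-1}/4$. The vectors $\hat R+\hat\xi$ and $\hat R+\Omega\hat\pi$ each satisfy the canonical commutation relations. They commute with each other, because $i\Omega_{kl}+i\Omega_{lk}=0$. So they extend to a symplectic transformation. Apply it and discard the other modes.
\end{proof}

\begin{lemma}[Unsqueezing]\label{le:unsqueeze}
If $\|\Sigma\|\le E$, a Gaussian protocol on $O(n^2+\log^*E)$ copies of $\rho(0,\Sigma)$ returns a $32$-estimate of $\Sigma$ with probability $0.9$.
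\end{lemma}

\begin{proof}
For $0\le j\le2n$, let $P_{>j}$ project onto the last $2n-j$ coordinates, and put
\begin{equation}\label{eq:levels}
\Sigma^{(j)}=\Sigma+EP_{>j}.
\end{equation}
Then $\Sigma^{(2n)}=\Sigma$ and $\Sigma^{(j-1)}\ge\Sigma^{(j)}$, and these two forms agree on the hyperplane $w_j=0$. The matrix $2EI$ is a $2$-estimate of $\Sigma^{(0)}$ and an $8E^2$-estimate of every $\Sigma^{(j)}$.

\emph{The schedule.} Let $s_0$ be the least index with $\lambda_{s_0}\ge8E^2$. Then $s_0\le\log^*E+O(1)$. Put $s(0,t)=0$ and
\[
s(j,t)=\max\{\,j,\ s_0+j(n+1)-tn\,\}\qquad(1\le j\le2n,\ t\ge0).
\]
This is increasing in $j$, and it satisfies
\begin{equation}\label{eq:lag}
s(j,t+1)\ge s(j-1,t)+1,\qquad0\le s(j,t)-s(j,t+1)\le n .
\end{equation}
The invariant is that before round $t$ we know, for every $j$, a $K_j$-estimate $M_j$ of $\Sigma^{(j)}$, where $K_j=\lambda_{s(j,t)}^{40}$. At $t=0$ take $M_j=2EI$. The matrix $M_0$ never changes.

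\emph{One round.} Take $12n$ fresh copies. Pass each through the cloners with $W_j=M_j/K_j$, in the order $j=1,\dots,2n$. The first output of cloner $j$ goes to level $j$, and the second output enters the next cloner. At level $j$, add a random displacement with covariance $EP_{>j}$. Level $j$ then holds $12n$ independent copies of the centered state with covariance
\[
\Gamma^{(j)}=\Sigma^{(j)}+W_j+\sum_{1\le i<j}W_i^\vee .
\]
We have $W_j\le\Sigma^{(j)}$. By \eqref{eq:dual}, $W_i^\vee=K_iM_i^\vee\le K_i\Sigma$. Thus
\[
\Sigma^{(j)}\le\Gamma^{(j)}\le B_j\Sigma^{(j)},\qquad B_j:=2+\sum_{1\le i<j}K_i .
\]
Let $b=s(j,t)$ and $a=s(j,t+1)$. If $a=b$, keep $M_j$. Otherwise \eqref{eq:lag} gives $K_i\le\lambda_{a-1}^{40}$ for all $i<j$, and so $B_j\le\lambda_{a-1}^{41}$.

Form the harmonic mean of $B_jM_j$ and $B_jM_{j-1}$, using the estimates from the start of the round. Both matrices dominate $\Gamma^{(j)}$. The harmonic mean is a $\lambda_b^{50}$-estimate of $\Gamma^{(j)}$, because $2B_jK_j\le\lambda_b^{50}$. It is $\lambda_a$-accurate on the hyperplane $w_j=0$, because $2B_jK_{j-1}\le2\lambda_{a-1}^{81}\le\lambda_a$. Lemma~\ref{le:level} now returns a $\lambda_a^{36}$-estimate of $\Gamma^{(j)}$. This is a $\lambda_a^{40}$-estimate of $\Sigma^{(j)}$, which restores the invariant.

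The registers of different levels are correlated. But each level acts only on its own registers, so its failure probability depends only on its marginal state. Over all rounds, each level passes each index $s$ at most once. The total failure probability is therefore at most $2n\sum_{s\ge1}2/\lambda_s\le0.01$.

\emph{The end.} After $\lceil s_0/n\rceil+2n$ rounds we have $s(2n,t)=2n$, and we have used $12s_0+O(n^2)$ copies. We know a $\lambda_{2n}^{40}$-estimate of $\Sigma$. Apply Lemma~\ref{le:log} with $\lambda=\lambda_{2n-1},\dots,\lambda_0$ in turn. This uses $4n^2$ copies and gives a $\lambda_0^{23}$-estimate, except with probability $0.01$. Then $O(\log\log\lambda_0)=O(n)$ square-root steps (Lemma~\ref{le:sqrt}), with $O(n)$ copies each, give a $32$-estimate except with probability $0.01$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

For the upper bounds, apply Lemma~\ref{le:unsqueeze} to centered copies. Move the remaining copies to the Williamson frame of the resulting estimate. By Lemma~\ref{le:sqrt}(a), their covariance there is at least $I/12$. Apply Lemma~\ref{le:known}(c) and transform the answer back. Trace distance and total variation distance do not depend on the frame. The success probability is at least $0.8$.

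For the lower bounds, Theorem~\ref{th:lower} gives $\Omega(\log^*E)$ in all three tasks. Lemma~\ref{le:known}(a) gives $\Omega(n^3/\varepsilon^2)$ for general states and $\Omega(n^2/\varepsilon^2)$ for Wigner distributions. By Lemma~\ref{le:known}(b), a learner for pure states on $n\ge2$ modes yields one for passive states of bounded covariance on $\lfloor n/2\rfloor$ modes. So pure states also need $\Omega(n^2/\varepsilon^2)$ copies. For bounded $n$, two coherent states at distance $\Theta(\varepsilon)$ give $\Omega(1/\varepsilon^2)$ in all three tasks. The maximum of two lower bounds is at least half their sum. \qed

\section{Energy-independent learning with classical measurements}\label{app:classical}

\subsection{A classical measurement of the slope}

\begin{lemma}\label{le:slope}
There is a classical one-mode POVM whose outcome on a Gaussian state is distributed as $p/q+z/q^2$. Here $(q,p)$ is a Wigner sample, and $z$ is independent with density $\sin^2z/(\pi z^2)$.
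\end{lemma}

\begin{proof}
For smooth $\psi$ with compact support in $\R\setminus\{0\}$, define
\[
(\mc J\psi)(x,u)=\frac1{\sqrt{2\pi}}\int_{q/u>1}e^{-ixq^2/2}\psi(q)\,dq .
\]
Plancherel's theorem in the variable $q^2/2$ gives $\int|\mc J\psi|^2dx=\int_{q/u>1}|\psi(q)|^2|q|^{-1}dq$. Integrating over $u$ gives $\|\psi\|^2$. So $\mc J$ extends to an isometry $L^2(\R)\to L^2(\R^2)$. Applying it and measuring $x$ defines a POVM, whose density has the kernel
\[
F_x(q,q')=\frac1{2\pi}\,e^{ix(q^2-q'^2)/2}\,\min(|q|,|q'|)\,\mathbf 1[qq'>0].
\]
Its Wigner function, normalized so that the identity has Wigner function $1$, is
\[
\int F_x\big(q+\tfrac y2,q-\tfrac y2\big)e^{-ipy}dy=\frac1{2\pi}\int\big(|q|-\tfrac{|y|}2\big)_+e^{i(xq-p)y}dy=\frac{\sin^2\big(q(xq-p)\big)}{\pi(xq-p)^2}\ge0 .
\]
This is the conditional density of $x$ given $(q,p)$. Substitute $z=q(xq-p)$.
\end{proof}

A procedure made of Gaussian operations, this POVM and feed-forward is a classical measurement. Indeed, each step acts on phase space by a probability kernel, as in~\cite{ME}. The normalized Wigner function of a POVM element at $r$ is the probability of the corresponding output when these kernels are run from $r$.

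\begin{lemma}\label{le:onemode}
Such a procedure returns an $O(1)$-estimate of the covariance of any centered one-mode Gaussian state, with probability $1-\delta$, from $O(\log(2/\delta))$ copies.
\end{lemma}

\begin{proof}
Each of the three measurement stages below uses $O(\log(2/\delta))$ copies and fails with probability at most $\delta/3$.

First homodyne $\hat q$, and squeeze the remaining copies so that $A=\mathrm{Var}\,q$ lies in $[1,2]$. Write $p=xq+w$, with $w$ independent of $q$ and of variance $\sigma^2$. The uncertainty relation gives $\sigma^2\ge1/(4A)\ge1/8$.

Next apply Lemma~\ref{le:slope}. An outcome differs from $x$ by $w/q+z/q^2$. With probability $3/4$ this is at most $c\sigma$ in absolute value, for an absolute constant $c$. So the median $\hat x$ of the outcomes satisfies $|\hat x-x|\le c\sigma$.

Finally apply the shear $p\mapsto p-\hat xq$. The new covariance has determinant $A\sigma^2$. Its diagonal entries are $A$ and at most $(1+2c^2)\sigma^2$. So its correlation coefficient is bounded away from $\pm1$, and it is within a constant factor of its diagonal part. Estimate the second diagonal entry to a factor $2$ by homodyne detection. Output a suitable constant multiple of the estimated diagonal, transformed back to the original frame.
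\end{proof}

\subsection{Proof of Theorem~\ref{th:classical}}

Heterodyne one centered copy, with outcome $Y$, and put $E=\max\{1,10^4|Y|^2\}$. The component of $Y$ along a top eigenvector of $\Sigma$ has variance at least $\|\Sigma\|$. So $\|\Sigma\|\le E$ with probability at least $0.99$.

Define $\Sigma^{(j)}$ by \eqref{eq:levels}. Copies of $\rho(0,\Sigma^{(j)})$ are obtained by random displacement. We compute $32$-estimates of $\Sigma^{(1)},\dots,\Sigma^{(2n)}$ in turn, starting from the estimate $2EI$ of $\Sigma^{(0)}$.

Fix $j$, put $\Gamma=\Sigma^{(j)}$, and let $M^*$ be the estimate of $\Sigma^{(j-1)}$. It is a $256E^2$-estimate of $\Gamma$ and is $32$-accurate on a hyperplane. Starting from $M^*$, repeat the following on the current $K$-estimate of $\Gamma$.
\begin{enumerate}
\item Let $M$ be its harmonic mean with $M^*$. This is a $2K$-estimate that is $64$-accurate on a hyperplane. Take $O(n)$ fresh copies and remove the modes with $\nu_k>2K$ by Lemma~\ref{le:tools}(d).
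\item Let $\theta$ be the larger of $1$ and the second largest remaining $\nu_k$. Put $\theta=1$ if fewer than two modes remain. Apply Lemma~\ref{le:onemode} to the remaining mode with the largest $\nu_k$, if there is one. By Lemma~\ref{le:tools}(c) and (d), we obtain a seed $V\le O(\theta^2)\Gamma$. By Lemma~\ref{le:sqrt}(b), we obtain a $c_1\theta^2$-estimate of $\Gamma$, with $c_1$ an absolute constant.
\item Apply $r_0$ square-root steps. This gives a $K'$-estimate with $K'=16(c_1\theta^2)^{2^{-r_0}}$. We choose the absolute constant $r_0$ so large that $K'\le\max\{32,\theta/200\}$ for all $\theta\ge1$.
\end{enumerate}
If $K'\le32$, level $j$ is finished. Otherwise $128K'<\theta$, so at least two symplectic eigenvalues of $M$ lie in $(128K',2K]$. Lemma~\ref{le:tools}(b) then gives
\[
\cnt_\Gamma(2K')\le\cnt_M(128K')+1\le\cnt_M(2K)-1\le\cnt_\Gamma(2K)-1 .
\]
Since $0\le\cnt_\Gamma\le n$, each level ends within $n+1$ repetitions.

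There are at most $2n(n+1)$ repetitions in all. With $O(n)$ copies each, we can make every one fail with probability at most $0.01/(2n(n+1))$. So $O(n^3)$ copies give a $32$-estimate of $\Sigma$ with probability at least $0.98$. Finish with Lemma~\ref{le:sqrt}(a) and Lemma~\ref{le:known}(c), as in the proof of Theorem~\ref{th:main}. The matching lower bound is Lemma~\ref{le:known}(a). \qed

\begin{thebibliography}{BMEM25}\small
\bibitem[AK65]{AK} E.~Arthurs and J.~L.~Kelly. On the simultaneous measurement of a pair of conjugate observables. \emph{Bell Syst.\ Tech.\ J.} 44, 725 (1965).
\bibitem[AR19]{AR} S.~Aaronson and G.~N.~Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019.
\bibitem[BMEM25]{BMEM} L.~Bittel, F.~A.~Mele, J.~Eisert and A.~A.~Mele. Energy-independent tomography of Gaussian states. arXiv:2508.14979.
\bibitem[BRS12]{BRS} S.~D.~Bartlett, T.~Rudolph and R.~W.~Spekkens. Reconstruction of Gaussian quantum mechanics from Liouville mechanics with an epistemic restriction. \emph{Phys.\ Rev.\ A} 86, 012103 (2012).
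\bibitem[BW00]{BW} D.~W.~Berry and H.~M.~Wiseman. Phase measurements at the theoretical limit. arXiv:quant-ph/0002059.
\bibitem[CFG$^+$26]{CFG} Senrui Chen, M.~Fanizza, F.~Girardi, L.~Lami, F.~A.~Mele, M.~Walter and F.~Witteveen. Optimal tomography of bosonic and fermionic Gaussian states. arXiv:2607.11847.
\bibitem[CGYZ26]{CGYZ} Sitan Chen, W.~Gong, Q.~Ye and Z.~Zhang. The log log jam in Gaussian state tomography. arXiv:2607.12983.
\bibitem[CIR00]{CIR} N.~J.~Cerf, A.~Ipe and X.~Rottenberg. Cloning of continuous quantum variables. \emph{Phys.\ Rev.\ Lett.} 85, 1754 (2000).
\bibitem[CMF$^+$26]{CMF} Senrui Chen, F.~A.~Mele, M.~Fanizza, A.~Li, Z.~Mann, H.-Y.~Huang, Y.~Chen and J.~Preskill. What resources are needed for optimal learning of bosonic Gaussian states? arXiv:2603.18136.
\bibitem[Fiu01]{Fiurasek} J.~Fiur\'a\v sek. Optical implementation of continuous-variable quantum cloning machines. \emph{Phys.\ Rev.\ Lett.} 86, 4942 (2001).
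\bibitem[KLSU19]{KLSU} G.~Kamath, J.~Li, V.~Singhal and J.~Ullman. Privately learning high-dimensional distributions. COLT 2019.
\bibitem[ME12]{ME} A.~Mari and J.~Eisert. Positive Wigner functions render classical simulation of quantum computation efficient. \emph{Phys.\ Rev.\ Lett.} 109, 230503 (2012).
\bibitem[MMB$^+$25]{MMB} F.~A.~Mele, A.~A.~Mele, L.~Bittel, J.~Eisert, V.~Giovannetti, L.~Lami, L.~Leone and S.~F.~E.~Oliviero. Learning quantum states of continuous-variable systems. \emph{Nature Physics} (2025).
\bibitem[PZCP26]{PZCP} B.-S.~Pan, Z.~Zhang, Senrui Chen and J.~Preskill. Heterodyne is all you need: Optimal and robust single-copy non-adaptive Gaussian state learning. arXiv:2612.18669.
\bibitem[Rub26]{Rubin} R.~Rubin. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428.
\bibitem[WK98]{WK} H.~M.~Wiseman and R.~B.~Killip. Adaptive single-shot phase measurements: The full quantum theory. \emph{Phys.\ Rev.\ A} 57, 2169 (1998).
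\bibitem[WPG$^+$12]{Weedbrook} C.~Weedbrook, S.~Pirandola, R.~Garc\'ia-Patr\'on, N.~J.~Cerf, T.~C.~Ralph, J.~H.~Shapiro and S.~Lloyd. Gaussian quantum information. \emph{Rev.\ Mod.\ Phys.} 84, 621 (2012).
\end{thebibliography}
\end{document}
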